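# The Optimal Competitive Ratio of Active Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that reconstructs an unknown scene must choose each view from what it has already seen. We determine how many more views it needs than a planner that knows the scene in advance. For arbitrary voxel scenes of side length $L$, and for arbitrary polyhedra with integer vertices in $[0,L]^d$, the optimal competitive ratio is $\Theta(\log L)$ in every fixed dimension $d\ge2$.

The algorithm uses no prior and enters only space known to be free. It samples a view by reweighted optimistic gain, and then looks back from the end of one random line of sight. The same algorithm is optimal for star-shaped 3D objects observed from $N$ generic poses on a view sphere. There its ratio is $\Theta(\log N)$, while every deterministic next-best-view rule has ratio $\Omega(N)$.

## Notations

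| Symbol | Meaning |
|---|---|
| $\Omega$ | open free space |
| $T$, $\mathrm{OPT}$ | number of views taken, and fewest views that complete the task |
| $N$ | size of the discretization |
| $\mathcal C$, $m$ | candidate poses and their number |
| $X$, $n$ | target points and their number |
| $\mathcal V(x)$ | candidates that see $x$ |
| $w(\theta)$, $F_u(\theta)$ | weight and optimistic gain of pose $\theta$ |
| $F(\Theta)$, $\Theta_k^\star$ | number of surface points seen from $\Theta$, and a best set of $k$ poses |

# 1 Introduction

Depth measurements are expensive when a robot has to stop and position its sensor for each of them. *Active reconstruction* tries to keep their number small by selecting the *next best view* (NBV) from the data collected so far. Most methods maximize an estimate of information gain and are evaluated by experiment.

Yang (2023) asked for an NBV method that is provably close to the optimum with full knowledge of the object. That work proves regret bounds for single decisions on planar star-shaped objects. It conjectures that the whole set of views cannot be near-optimal, and it leaves three dimensions, free camera poses and scene reconstruction open.

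We answer the question for the whole set of views, assuming exact depth measurements.

- **Scenes.** Every scene can be reconstructed with $O(\mathrm{OPT}\cdot\log L)$ views in expectation, and no planner can improve this order (Theorems 6.1 and 6.2). The scene may have any topology, and the optimum may use arbitrary real poses.
- **Objects.** For a star-shaped object, the algorithm misses at most $1+\varepsilon$ times as many surface points as the best $k$ views after $O((k/\varepsilon)\log N)$ expected views. This holds for every $k$ and every $\varepsilon\in(0,1]$ (Theorem 6.3).
- **Limits.** For 3D objects, both randomization and the logarithm are necessary. With equal budgets, no constant fraction of the optimal utility can be guaranteed, which is a worst-case form of Yang's conjecture (Theorem 6.4).

The main difficulty in a scene is that the planner does not know which points exist. An optimistic gain counts many points that turn out to lie behind walls. Our key observation is that each such error exposes a wall, and the optimum has to see this wall too. A view taken from the wall reveals all poses that could see it. Failed predictions therefore carry information about the optimal poses.

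### Structure of the Paper

Section 2 collects two probabilistic facts and Section 3 discusses earlier work. Section 4 defines the settings and lists our simplifications. We design the algorithm in Section 5, state its guarantees in Section 6 and conclude in Section 7. All proofs are in Appendix A.

# 2 Background

## 2.1 Maximal Inequality

Let $(Z_t)$ be a nonnegative supermartingale with $Z_1\le z$, where $z\geq 1$, and put $Z^*=\max(1,\sup_t Z_t)$. The inequality of Ville (1939) states that $\Pr[Z^*\ge z/\delta]\le\delta$ for $\delta\in(0,1)$. Integrating this tail gives
$$\mathbb E[\log_2 Z^*]\le\log_2(ez).\tag{2.1}$$

## 2.2 Counting by Drift

Suppose that a process runs until a stopping time $\tau$ and that each step adds a nonnegative amount to a counter. If the conditional expectation of each addition is at most $a$, the expected total is at most $a\,\mathbb E[\tau]$. The same holds with "at least" in both places. Both statements follow by summing over the events $\{\tau\ge t\}$.

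# 3 Related Work

Our results connect view planning (Section 3.1) with covering under incomplete information (Section 3.2).

## 3.1 Active Reconstruction

Connolly (1985) selected views by counting unseen cells, and Delmerico et al. (2018) compare later volumetric gains. Our objective $F_u$ belongs to this family. It corresponds to the occlusion-aware objective of Yang (2023). Ly and Tsai (2018) analyze greedy exploration with access to the true gain. Their bound depends on a scene-dependent ratio that can be arbitrarily small.

Competitive guarantees are known in the plane. For polygons with $r$ reflex vertices, Ghosh et al. (2008) obtain the ratio $(r+1)/2$. Fekete and Schmidt (2010) obtain $O(\log A)$ for simple rectilinear polygons of aspect ratio $A$. They also charge for travel, and they require each edge to be fully visible in one scan. They further prove an $\Omega(\log A)$ bound for deterministic strategies, and we adapt their nested niches in Theorem 6.2. We know of no earlier polylogarithmic ratio for the number of views in polygons with holes or in three dimensions.

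For a *known* scene, González-Baños and Latombe (2001) sample poses from the visibility region of an unseen point. Our reverse view measures such a region. Even for known polygons with holes, guarding is hard to approximate within a logarithmic factor (Eidenbenz et al., 2001).

## 3.2 Covering with Incomplete Information

Doubling the weights of the sets that contain an uncovered element goes back to Clarkson (1993) and Brönnimann and Goodrich (1995). Online set cover with $m$ sets and $n$ elements has ratio $O(\log m\log n)$ (Alon et al., 2009). This is tight up to $\log\log$ factors even with randomization and unlimited computation (Levin, 2026). A black-box reduction to that problem would therefore lose two logarithms.

Sen and Muralidhara (2010) cover a known universe with $O(\mathrm{OPT}\log^2(m+n))$ set and element queries. The closest algorithm to ours is LearnOrCover of Gupta et al. (2021), which has ratio $O(\log mn)$ when elements arrive in random order. In an unknown scene, however, unseen points cannot be sampled uniformly. Borgs et al. (2012) dominate an unknown graph with a logarithmic ratio, but they need the true marginal gains.

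Lemma 6.1 needs neither uniform samples nor true gains. Its comparison of two possible queries in both orders resembles an argument of Angluin and Dohrn (2020) for learning from random counterexamples.

# 4 Problem Formulation

We first define views and the competitive ratio. We then describe the two settings and list our simplifications.

## 4.1 General Setting

The free space is an unknown open set $\Omega\subseteq\mathbb R^d$ with $d\ge2$. A camera at $p\in\Omega$ *sees* a point $y$ if the half-open segment $[p,y)$ lies in $\Omega$. A *view* returns, for every direction, the distance to the first point outside $\Omega$. It thus tells which points are seen and which of them lie on $\partial\Omega$.

A planner chooses poses one at a time and may use randomness. The world is fixed beforehand. Let $T$ be the number of views after which its task is complete, and let $\mathrm{OPT}$ be the smallest number of views that complete the task. The *competitive ratio* is the worst case of $\mathbb E[T]/\mathrm{OPT}$.

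## 4.2 Scene Setting

A box is subdivided face-to-face into convex polytopes, called *cells*. The subdivision is known and has $N$ faces in total. Its $(d-1)$-dimensional faces are called *facets*.

An unknown set of cells is free. The other cells and the outside of the box are solid. The *scene* $P$ is the union of the closed free cells, and we assume that $\Omega=\operatorname{int}P$ is connected. A *wall* is a facet with exactly one free side. **The task is to see every point of $P$.**

A cell is *known free* once one of its interior points has been seen. The first pose is given. Every later pose must lie in the interior of the union of the known free cells. The optimum may use any points of $\Omega$.

For fixed $d$, two examples have $N=L^{O(1)}$:

- *Voxel scenes*, where the cells are the unit cubes of $[0,L]^d$.
- *Polyhedra with integer vertices in $[0,L]^d$*. Here we cut the box along all hyperplanes spanned by its integer points. Every such polyhedron is a union of the resulting cells.

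> **Remark 4.1.** One may require that each pose has itself been seen. This costs at most a factor of two, since a view from a seen interior point of a cell shows the entire cell.

## 4.3 Object Setting

The object is
$$K=\{\rho u: u\in S^{d-1},\ 0\le\rho\le f(u)\},$$
where $f:S^{d-1}\to[d_{min},d_{max}]$ is an arbitrary continuous surface function and $0<d_{min}<d_{max}$. The free space is $\Omega=\mathbb R^d\setminus K$.

A known set $\mathcal D$ of $N$ directions indexes both the surface points $f(x)x$ and the camera positions $d_{cam}\theta$, where $d_{cam}>d_{max}$. We identify surface points and poses with their directions. The utility $F(\Theta)$ counts the surface points seen from $\Theta\subseteq\mathcal D$, and $\Theta_k^\star$ maximizes it subject to $|\Theta|\le k$. **The task is to see all $N$ surface points.**

## 4.4 List of Simplifications

**(S1)** Depth measurements are exact. **(strong)** Unlike Yang (2023), we do not model noise. We also make no distributional assumption on the world.

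**(S2)** In scenes, the camera is a point and may come close to walls. **(strong)** The object setting does not need this.

**(S3)** Only views are counted. **(strong)** We do not bound the travel distance.

**(S4)** The camera has unlimited range **(strong)** and looks in all directions **(weak)**. A steerable camera with a fixed opening angle can assemble one view from a constant number of images. For objects, it suffices that the field of view contains the ball of radius $d_{max}$.

# 5 Algorithm Design

Section 5.1 states three requirements, and Section 5.2 gives an algorithm that relies only on them. Sections 5.3 and 5.4 instantiate it for scenes and objects.

## 5.1 Requirements

Fix a set $\mathcal C$ of $m$ candidate poses and a set $X$ of $n$ targets. Some of them may lie in solid space. Let $\mathcal V(x)$ be the set of candidates that see $x$.

A *question* is a pair $(\theta,x)\in\mathcal C\times X$, read as "would $\theta$ show us the new target $x$?" Based on its views, the planner declares candidates in $\Omega$ *available* and questions *closed*. Neither declaration is ever withdrawn. A question is *open* if its pose is available and it is not closed.

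Each question with pose in $\Omega$ has a *witness* $y(\theta,x)\in X$. The witness is fixed by the true world, and the planner need not know it in advance. We require:

**(R1)** A question whose witness has been seen is closed.

**(R2)** If $\theta$ sees $x$ and $x$ has not been seen yet, then $(\theta,x)$ is not closed.

**(R3)** Let $(\theta,x)$ be open with witness $y$. After a view from $\theta$, the planner can take one further view that sees $y$, determines $\mathcal V(y)$ and makes all poses in $\mathcal V(y)$ available. We call it the *reverse view*.

Let $F_u(\theta)$ count the questions at $\theta$ that are not closed. By (R2), it bounds the number of new targets seen from $\theta$ from above.

## 5.2 The LookBack Algorithm

**Definition 5.1 (LookBack).** Start with $w(\theta)=1$ for all $\theta\in\mathcal C$. While an open question exists, perform the following round.

1. Draw an available pose $\theta$ with probability proportional to $w(\theta)F_u(\theta)$.
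2. Draw one of its open questions $(\theta,x)$ uniformly.
3. Take the view from $\theta$, and then the reverse view for $y=y(\theta,x)$.
4. Double the weight of every pose in $\mathcal V(y)$.

The algorithm has no parameters and needs no estimate of $\mathrm{OPT}$.

## 5.3 Questions for Scenes

The targets are the centroids of all facets. Consider all hyperplanes spanned by targets and vertices of the subdivision. They cut the box into open chambers, and $\mathcal C$ contains one point from each chamber. Hence
$$n\le N,\qquad m\le(N^d+1)^d.\tag{5.1}$$

After the view from the given first pose, we run LookBack with these rules.

- A candidate is available when its cell is known free.
- The question $(\theta,x)$ is closed when $x$ has been seen, or when $[\theta,x)$ crosses a wall whose centroid has been seen.
- The witness is $x$ if $\theta$ sees $x$. Otherwise it is the centroid of the first wall crossed by $[\theta,x)$.
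- The reverse view is taken at the witness, or just in front of it if it lies on a wall.

## 5.4 Questions for Objects

Here $\mathcal C=X=\mathcal D$, and all poses are available. The question $(\theta,x)$ has witness $x$ and is closed when $x$ has been seen.

The camera cannot move to the surface. Instead, the reverse view is taken from the *zenith* of $x$, the pose on the view sphere in direction $x$.

# 6 Theoretical Analysis

Section 6.1 presents the bound shared by both settings. Sections 6.2 and 6.3 apply it and give the lower bounds.

## 6.1 Tools for the Analysis

The view from $\theta$ removes weight by closing questions, while the doubling step adds weight. The sampling rule makes the expected removal at least as large as the expected addition. Consequently, no pose is doubled often.

**Lemma 6.1 (Few Doublings).** *Assume (R1)–(R3). Let $D$ be the largest number of times that LookBack doubles any one pose. Then*
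$$\mathbb E[D]\le\log_2(4e\,mn),\qquad \Pr\big[D>\log_2(4mn/\delta)\big]\le\delta\quad\text{for all }\delta\in(0,1).$$
*For every $\Theta\subseteq\mathcal C$, at most $|\Theta|D$ rounds have a witness that is visible from $\Theta$.*

*Proof.* Appendix A.1.

## 6.2 Scenes

**Lemma 6.2 (Questions for Scenes).** *The design in Section 5.3 satisfies (R1)–(R3). Some set of at most $\mathrm{OPT}$ candidates sees all targets in $P$. When no open question remains, the known free cells are exactly the free cells.*

*Proof.* Appendix A.2.

Combining the two lemmas gives our main result.

**Theorem 6.1 (Near-Optimal Scene Reconstruction).** *For every scene, LookBack stops and determines $P$ exactly. With probability at least $1-\delta$, it uses at most*
$$1+2\,\mathrm{OPT}\cdot\log_2(4mn/\delta)=O\big(\mathrm{OPT}\cdot(d^2\log N+\log(1/\delta))\big)$$
*views. Its expected number of views is at most $1+2\,\mathrm{OPT}\cdot\log_2(4e\,mn)$. A further $\mathrm{OPT}$ views then suffice to see every point of $P$.*

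*Proof.* Appendix A.3.

For fixed $d$, LookBack maintains only polynomially many questions in $N$. Choosing the final $\mathrm{OPT}$ views means solving the offline problem, but these views are not needed to obtain the map.

**Theorem 6.2 (Lower Bound for Scenes).** *Let $d\ge2$ and $1\le k\le L/4$. For every randomized planner there is a voxel scene in $[0,L]^d$ with $\mathrm{OPT}\le k$ and*
$$\mathbb E[T]\ge\frac k2\Big\lfloor\log_5\frac{L}{4k}\Big\rfloor .$$

*Proof.* Appendix A.4.

For fixed $d$, the optimal ratio is therefore $\Theta(\log L)$ for both examples in Section 4.2. Since Theorem 6.2 allows large $k$, the logarithm cannot be absorbed in an additive term.

The classical art gallery problem also allows guards on walls and lines of sight that touch walls. This can make the optimum smaller. A slightly more informative sensor lets us compete with that optimum as well.

**Corollary 6.1 (Classical Guards).** *Let poses range over $P$, and let $p$ see $y$ whenever $[p,y]\subseteq P$. Suppose that a view reports the visible points and the occupancy of every cell containing one of them. Allow the planner to use any point of a closed cell reported free. Then Theorem 6.1 holds with the art gallery number of $P$ as $\mathrm{OPT}$, for sets $\mathcal C$ and $X$ with $\log(mn)=O(d^2\log N)$.*

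*Proof.* Appendix A.5.

## 6.3 Objects

For a star-shaped object, the zenith of a surface point sees everything that the point itself sees.

**Lemma 6.3 (Zenith View).** *The view from the zenith of $x$ sees $x$ and determines $\mathcal V(x)$.*

*Proof.* Appendix A.6.

**Theorem 6.3 (Near-Optimal Object Reconstruction).** *For every object, LookBack sees all surface points after at most $2\,\mathrm{OPT}\cdot\log_2(4eN^2)$ views in expectation.*

*More generally, fix $k\ge1$ and $\varepsilon>0$. Let $T'$ be the first time at which its poses $\theta_{1:T'}$ satisfy*
$$N-F(\theta_{1:T'})\le(1+\varepsilon)\big(N-F(\Theta_k^\star)\big).$$
*Then $\mathbb E[T']\le2(1+1/\varepsilon)\,k\log_2(4eN^2)$.*

*Proof.* Appendix A.7.

In particular, $F(\theta_{1:T'})\ge(1-\varepsilon)F(\Theta_k^\star)$ whenever the best $k$ views see at least half of the surface points. Given Lemma 6.3, the order of the first bound can also be obtained from Gupta et al. (2021).

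**Theorem 6.4 (Lower Bounds for Objects).** *Let $d\ge3$ and $N\geq 3$, and let any three directions in $\mathcal D$ be linearly independent. There is a constant $c$, depending only on $d$ and $d_{cam}/d_{max}$, such that the following hold with $\nu=\lfloor N/(2c)\rfloor$ and $M=\lfloor\sqrt{N/c}\rfloor$.*

*a) For every randomized planner and $1\le k\le\nu$, some object has $\mathrm{OPT}\le k+c$ and $\mathbb E[T]\ge\frac k2\lfloor\log_2(\nu/k)\rfloor$.*

*b) For every deterministic planner, some object has $\mathrm{OPT}\le1+c$ and $T\ge\nu$.*

*c) For every randomized planner, every $1\le k\le M$ and every budget $B$, some object has*
$$\mathbb E[F(\theta_{1:B})]\le\frac{2B}{M}\,F(\Theta_k^\star).$$

*Proof.* Appendix A.8.

With $B=k=o(\sqrt N)$, part c) rules out any constant approximation at equal budgets. The objects in this theorem have grooves that are finer than the spacing of $\mathcal D$. The scenes in Theorem 6.2 have no features below the voxel size.

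# 7 Conclusion

Not knowing the scene costs a logarithmic factor in the number of views, regardless of its topology and in every fixed dimension.

### Contributions

We showed that an optimistic volumetric gain attains the optimal ratio when it is combined with random sampling, reverse views and weight doubling. The same analysis gives near-optimal reconstruction of star-shaped objects from a view sphere, where deterministic rules fail in the worst case.

### Future Work

The most important extensions are measurement noise, a minimum distance to walls, and travel cost. Our candidate set for scenes is large, and we have not tested smaller ones experimentally. We also leave open the deterministic ratio for scenes, and the ratio against an optimum that only has to see the walls.

# Appendix A: Proofs

## A.1 Lemma 6.1 (Few Doublings)

We show that the total weight of the remaining questions is a supermartingale, and that it bounds the weight of every pose about to be doubled.

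**Proof Step 1 (Potential).** At the start of round $t$, put $\bar w_t(\theta)=w_t(\theta)$ if $\theta$ is available, and $\bar w_t(\theta)=2$ otherwise. Define
$$Z_t=\sum_{(\theta,x)\text{ not closed}}\bar w_t(\theta),$$
and keep $Z_t$ constant after the algorithm stops. Then $Z_1\le2mn$.

By (R3), an unavailable pose has never been doubled. Its value of $\bar w$ after the current round is therefore at most $2$. Hence questions at unavailable poses cannot increase $Z_t$.

**Proof Step 2 (Symmetry).** Condition on the past. Let $Q$ be the set of open questions. Write $w(q)$ for the weight of the pose of $q$, and put $W=\sum_{q\in Q}w(q)$. LookBack draws $q$ with probability $w(q)/W$.

Let $a(q,q')=1$ if the pose of $q$ sees the witness of $q'$, and $a(q,q')=0$ otherwise. These numbers are fixed by the world.

Suppose that $q$ is drawn, and consider any $q'\in Q$.

- If $a(q,q')=1$, then $q'$ is closed by (R1), so its contribution changes by $-w(q')$.
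- If $a(q,q')=0$, its contribution grows by at most $w(q')\,a(q',q)$.

In both cases the change is at most $w(q')\big(a(q',q)-a(q,q')\big)$. Therefore
$$\mathbb E[Z_{t+1}-Z_t\mid\text{past}]\le\frac1W\sum_{q,q'\in Q}w(q)\,w(q')\big(a(q',q)-a(q,q')\big)=0.$$

**Proof Step 3 (Doublings).** Suppose that $\theta$ is doubled in round $t$, whose witness is $y$. The drawn question was open, so by (R1) the target $y$ was unseen at the start of the round. Since $\theta$ sees $y$, (R2) shows that $(\theta,y)$ was not closed. Thus $w_t(\theta)\le Z_t$.

Applying this to the last doubling of each pose gives $D\le1+\log_2Z^*$. Both bounds now follow from Section 2.1 with $z=2mn$.

Finally, a round whose witness is visible from $\Theta$ doubles a member of $\Theta$. There are at most $|\Theta|D$ such rounds. ∎

## A.2 Lemma 6.2 (Questions for Scenes)

**Proof Step 1 (Chambers).** The hyperplane of every facet is among those of Section 5.3. Hence each chamber lies inside one cell, and each cell contains a candidate.

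Let $\theta$ lie in a chamber and let $x\in X$. The segment $[\theta,x]$ meets no face $\tau$ of dimension at most $d-2$. Otherwise, since $x\notin\tau$, the pose $\theta$ would lie in the affine hull of $\tau\cup\{x\}$. That hull is contained in one of our hyperplanes.

So $[\theta,x)$ meets facets only transversally and in their relative interiors. The set of facets it crosses is locally constant in $\theta$, and hence constant on the chamber. The pose $\theta$ sees $x$ exactly when its cell is free and none of these facets is a wall. It follows that all poses in a chamber see the same targets, and that witnesses are well defined.

**Proof Step 2 (Comparison with the Optimum).** Suppose that $p\in\Omega$ sees a target $x$. Then all poses near $p$ see $x$ as well. If $x\in\Omega$, this holds because $[p,x]$ is compact and $\Omega$ is open. If $x$ lies on a wall, then $\Omega$ coincides near $x$ with an open half-space containing $p$, and compactness applies to the rest of the segment.

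There are finitely many targets. We can therefore move each optimal pose into a chamber without losing a target, and then replace it by the candidate of that chamber. This gives at most $\mathrm{OPT}$ candidates that see $X\cap P$.

**Proof Step 3 (Requirements).** A view that sees a centroid also tells whether its facet is a wall. The planner can thus apply the closing rule. Requirements (R1) and (R2) follow from that rule and Proof Step 1.

For (R3), the view from $\theta$ identifies the witness $y$. There are two cases.

*Case $y\in\Omega$.* Then $\theta$ sees a neighborhood of $y$. Both adjacent cells are known free, so the camera may move to $y$. By symmetry, $\mathcal V(y)$ is the set of candidates seen from $y$.

*Case $y$ is the centroid of a wall $\sigma$.* The line of sight from $\theta$ reaches $\sigma$ through the adjacent free cell, so this cell is known free. Choose $y'$ in its interior and close to $y$. The pose $y'$ sees $y$.

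Candidates on the solid side of the hyperplane of $\sigma$ do not see $y$. Let $\theta'$ be a candidate on the free side. No facet other than $\sigma$ contains $y$, and all crossings of $[\theta',y)$ are transversal and interior. Hence $[\theta',y']$ crosses the same facets as $[\theta',y)$ once $y'$ is close enough to $y$. This imposes finitely many conditions, which depend only on the subdivision and on $\mathcal C$.

For such a $y'$, the set $\mathcal V(y)$ consists exactly of the candidates on the free side that are seen from $y'$.

In both cases the reverse view sees all of $\mathcal V(y)$, so these poses become available.

**Proof Step 4 (Termination).** Suppose that no question is open, and consider a known free cell. It contains an available candidate, which sees the centroids of all its facets. By (R2), all these centroids have been seen.

If such a centroid is not on a wall, a neighborhood of it has been seen too. The neighboring cell is then known free. Since $\Omega$ is connected, the free cells are connected through shared facets. Starting from the first pose, we conclude that every free cell is known free. ∎

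## A.3 Theorem 6.1 (Near-Optimal Scene Reconstruction)

By (R1) and (R3), every round sees a new target, so LookBack stops. By Lemma 6.2, it then knows $P$.

Every witness lies in $X\cap P$. It is therefore visible from the set of at most $\mathrm{OPT}$ candidates given by Lemma 6.2. By Lemma 6.1, there are at most $\mathrm{OPT}\cdot D$ rounds, and hence at most $1+2\,\mathrm{OPT}\cdot D$ views. The stated bounds follow from Lemma 6.1 and (5.1).

Once $P$ is known, the planner can take an optimal set of views. ∎

## A.4 Theorem 6.2 (Lower Bound for Scenes)

We encode random strings in nested shafts so that a view reveals only a few bits. Write $s|_j$ for the prefix of $s$ of length $j$, and $\operatorname{lcp}$ for the length of the longest common prefix.

**Lemma A.1 (Guessing Strings).** *Let $s_1,\dots,s_k$ be independent and uniform in $\{0,1\}^\ell$. A guess consists of an index $i$ and a string $g$ of length at most $\ell$. It reveals the first $\min(\ell,\operatorname{lcp}(g,s_i)+1)$ bits of $s_i$. Revealing all bits takes at least $k\ell/2$ guesses in expectation.*

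*Proof.* Given the past, the unrevealed bits are independent and uniform. A guess continues past a new bit only if that bit matches $g$. It therefore reveals at most $1+\frac12+\frac14+\dots=2$ new bits in expectation. Apply Section 2.2. ∎

**Proof Step 1 (Construction).** Let $d=2$, and call the two coordinates abscissa and depth. Put $\ell=\lfloor\log_5(L/(4k))\rfloor$. For $i=1,\dots,k$ and the empty string, define
$$I^i_\emptyset=[(4i-3)5^\ell,\ (4i-2)5^\ell].$$
Let $I^i_{u0}$ and $I^i_{u1}$ be the first and the last fifth of $I^i_u$.

Let $\hat I^i_u$ be the interval with the same center as $I^i_u$ and three times its length. These enlarged intervals are disjoint for different $i$ and for siblings. Each is contained in the enlarged interval of its parent.

For uniform strings $s_1,\dots,s_k\in\{0,1\}^\ell$, the scene consists of the corridor $[0,L]\times[0,1]$ and the rectangles
$$I^i_{s_i|_j}\times[2^j,2^{j+1}],\qquad 1\le i\le k,\quad 0\le j\le\ell.$$
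The rectangles with index $i$ form *shaft* $i$. All coordinates are integers in $[0,L]$. The first pose is a fixed point of the corridor.

A pose in the corridor above the midpoint of $I^i_{s_i}$ is interior to each rectangle $I^i_{s_i|_j}\times[0,2^{j+1}]\subseteq P$. It sees the corridor and all of shaft $i$. Hence $\mathrm{OPT}\le k$.

**Proof Step 2 (Deep Points Need Aligned Poses).** Suppose that a pose with abscissa $a$ sees a point of shaft $i$ at depth at least $2^{j+1}$. Write $I=I^i_{s_i|_j}$. We claim that $a\in\hat I$.

If the pose has depth greater than $2^j$, it lies in the same shaft and $a\in I$. Otherwise, the line of sight traverses $I\times[2^j,2^{j+1}]$ from top to bottom. Its abscissa thus changes by at most $|I|$ over a depth of $2^j$. The pose lies at most $2^j$ above this rectangle, which proves the claim.

**Proof Step 3 (A View Is a Guess).** An abscissa $a$ lies in $\hat I^i_\emptyset$ for at most one $i$. In every other shaft, the view reaches only depths below $2$, where the scene does not depend on the strings.

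If such an $i$ exists, let $g$ be the longest string with $a\in\hat I^i_g$, and put $j=\operatorname{lcp}(g,s_i)$. If $j<\ell$, then $a\notin\hat I^i_{s_i|_{j+1}}$. By Proof Step 2, the view reaches only depths below $2^{j+2}$ in shaft $i$. That part of the shaft is determined by $s_i|_{j+1}$.

Hence the guess $(i,g)$ determines the view. Seeing the bottom of shaft $i$ requires $g=s_i$, which reveals all of $s_i$. Lemma A.1 gives $\mathbb E[T]\ge k\ell/2$ for the random scene, and therefore for some fixed scene.

For $d>2$, take the product with $[0,1]^{d-2}$. A view is then determined by the planar view from its projection, and $k$ poses still suffice. ∎

## A.5 Corollary 6.1 (Classical Guards)

Let $X$ contain the centroids of the faces of all dimensions, including the vertices. Consider the arrangement of the hyperplanes spanned by $X$. Let $\mathcal C$ contain one point from each of its relatively open faces in the box. Then $\log(mn)=O(d^2\log N)$.

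The arrangement face containing $\theta$ fixes the orientation of every $(d+1)$-tuple in $X\cup\{\theta\}$. These orientations determine the sign patterns of all affine dependencies (Björner et al., 1999, Chapter 3). They therefore determine which relatively open faces of the subdivision meet $[\theta,x]$. So each optimal guard can be replaced by a candidate that sees the same targets.

A candidate is available when it lies in a cell reported free. Close $(\theta,x)$ when $x$ has been seen, or when the reported occupancies show that $[\theta,x]$ leaves $P$. This gives (R2).

If $\theta$ sees $x$, the witness is $x$. Otherwise, let $z$ be the last point of the segment visible from $\theta$. The witness $y$ is the centroid of the face containing $z$ in its relative interior.

The points $y$ and $z$ lie in the same cells. Seeing $y$ thus shows that the segment leaves $P$ at $z$, which gives (R1). After the view from $\theta$, the witness is known and lies in a cell reported free. A view from the witness itself gives (R3).

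When no question is open, all face centroids of every cell reported free have been seen. The occupancies of its neighbors are then known, and by connectivity so is $P$. The argument of Appendix A.3 completes the proof. ∎

## A.6 Lemma 6.3 (Zenith View)

Let $p=f(x)x$ be the surface point, and let $z=\lambda p$ with $\lambda>1$ be its zenith. The radial segment $[z,p)$ is free, so $z$ sees $p$.

Suppose that a camera position $v$ sees $p$, and let $y\in(p,v]$. For $s\in(0,1]$ we have
$$(1-s)z+sy=\mu\cdot\frac{(1-s)\lambda\,p+s\,y}{\mu}\qquad\text{with }\mu=(1-s)\lambda+s\ge1.$$
The fraction is a point of $(p,y]\subseteq\Omega$. Since $K$ is star-shaped, $\Omega$ is closed under multiplication by $\mu\ge1$. Hence $[z,y]\subseteq\Omega$.

So if $v$ sees $p$, every point of $(p,v]$ is a free point seen from $z$. The converse is immediate. This condition can be read off the view from $z$. ∎

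## A.7 Theorem 6.3 (Near-Optimal Object Reconstruction)

Requirements (R1) and (R2) hold by definition, and (R3) is Lemma 6.3. Lemma 6.1 with $m=n=N$ gives the first statement.

For the second, let $b=N-F(\Theta_k^\star)$, and let $U$ be the set of unseen points. The open questions form the set $\mathcal D\times U$, so the witness is uniform in $U$.

Let $\tau$ count the rounds that start with $|U|>(1+\varepsilon)b$. In each of them, the witness is visible from $\Theta_k^\star$ with probability at least
$$1-\frac b{|U|}\ge\frac{\varepsilon}{1+\varepsilon}.$$
By Lemma 6.1, this happens at most $kD$ times. Section 2.2 gives
$$\frac{\varepsilon}{1+\varepsilon}\,\mathbb E[\tau]\le k\,\mathbb E[D]\le k\log_2(4eN^2).$$
The claim follows from $T'\le2\tau$. ∎

## A.8 Theorem 6.4 (Lower Bounds for Objects)

We first show that an object can hide a prescribed visibility relation in thin grooves.

Rescale so that $d_{max}=1$, and write $r=d_{min}$ and $R=d_{cam}$. Partition the unit sphere into $c$ parts such that $\langle u,u'\rangle>1/R$ within each part. For $u,u'$ in one part and $0<\rho\le1$, the norm increases strictly along the segment from $\rho u$ to $Ru'$.

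**Lemma A.2 (Hidden Visibility).** *Fix a set $X_0\subseteq\mathcal D$ of pits. Fix a set $E_0\subseteq X_0\times\mathcal D$ of pairs of distinct directions in the same part, containing no pair together with its reverse. There are objects $K_E$, one for each $E\subseteq E_0$, with the following properties.*

1. *A pit $x$ is seen exactly from its zenith and from the poses $\theta$ with $(x,\theta)\in E$.*
2. *The view from $\varphi$ depends only on which pairs containing $\varphi$ belong to $E$.*
3. *At most $c$ poses suffice to see all surface points outside $X_0$.*

*Proof.* For $e=(x,\theta)\in E_0$, take the portion of $[rx,R\theta]$ in the closed unit ball. Let $\gamma_e$ be its radial projection onto the unit sphere. By linear independence, these closed arcs lie on distinct great circles, and $\gamma_e\cap\mathcal D=\{x\}$. Let $\Gamma$ be the union of $X_0$ and all arcs.

Choose an interior point $u_e$ of $\gamma_e$ that lies on no other arc. Let $h_eu_e$ be the point of the segment in this direction, so that $r<h_e<1$. Put $J_e=[ru_e,h_eu_e]$.

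We need to block two kinds of segments:

- from $rx$ to $R\varphi$, where $x$ is a pit, $\varphi\ne x$ and $(x,\varphi)\notin E_0$;
- from a point of $J_e$ to $R\varphi$, where $\varphi$ is not in the pair $e$.

By linear independence, the radial projection of each such segment leaves $\Gamma$ immediately. We can therefore choose a direction outside $\Gamma$ in which the segment has norm below $1$. For the second kind, one direction serves all points of $J_e$. Let $H$ be the finite set of chosen directions together with $\mathcal D\setminus X_0$.

Define
$$f_0(u)=\min\{1,\ r+\Lambda\operatorname{dist}(u,\Gamma)\},$$
with $\Lambda$ so large that $f_0=1$ on $H$. Segments of both kinds now pass through the interior of this base object. By compactness, a whole neighborhood of $J_e$ is hidden from every pose outside $e$.

For $(x,\theta)\in E_0$, on the other hand, the segment $(rx,R\theta]$ is free. Its norm exceeds $r$, while $f_0=r$ on its arc.

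Let $K_E$ have the surface function
$$f_E(u)=\max\Big\{f_0(u),\ \max_{e\in E_0\setminus E}\big(h_e-\Lambda'\|u-u_e\|\big)\Big\}.$$
This adds one spike for each $e\notin E$, and that spike blocks the segment of $e$. For large $\Lambda'$, the spike lies in the hidden neighborhood of $J_e$. Its directions then avoid $\mathcal D$ and all other arcs. This proves properties 1 and 2.

The remaining surface points have norm $1$, so each is seen from every pose in its part. This proves property 3. ∎

Some part contains at least $N/c$ directions of $\mathcal D$. All pairs below are chosen inside this part.

**Proof Step 1 (Part a).** Let $\ell=\lfloor\log_2(\nu/k)\rfloor$. Form $k$ disjoint blocks, each with $2^\ell$ pits and $2^\ell$ other poses. In each block, label both groups by $\{0,1\}^\ell$ and draw a uniform string $s$. Let $E_0$ contain all pairs of a pit and a non-pit from the same block, and put
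$$(x,\theta)\in E\iff\operatorname{lcp}(\theta,s)\ge\operatorname{lcp}(x,s).$$
The non-pit labeled $s$ sees all pits of its block, so $\mathrm{OPT}\le k+c$.

For a direction labeled $g$, the answer to the guess $g$ determines all pairs containing that direction. By property 2, it determines the view. The pit labeled $s$ is seen only from the two directions labeled $s$. Lemma A.1 gives $\mathbb E[T]\ge k\ell/2$ on average, and hence for some object.

**Proof Step 2 (Part b).** Choose $\nu$ pits and $\nu$ other poses, and let $E_0$ contain all pairs from a pit to one of these poses. Simulate the deterministic planner for $\nu-1$ views, deciding pairs as follows.

- A view from the zenith of a pit puts all its undecided pairs into $E$.
- A view from a non-pit excludes all its undecided pairs from $E$.

Afterwards, put all remaining pairs into $E$. By property 2, the simulation agrees with the actual run on $K_E$.

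One of the $\nu$ other poses was never used. It sees all pits, so $\mathrm{OPT}\le1+c$. There is also a pit whose zenith was never used. All its pairs with used poses were excluded, so it is still unseen. Hence $T\ge\nu$.

**Proof Step 3 (Part c).** Let $X_0=\mathcal D$. Form $M$ disjoint blocks of $M$ directions, and choose one *hub* in each block. Let $E_0$ pair every other direction of a block with its hub. Select $k$ blocks uniformly at random, and let $E$ consist of their pairs. The selected hubs show that $F(\Theta_k^\star)\ge kM$.

A view reveals the status of at most one block. By symmetry, the expected number of selected blocks found in $B$ views is at most $Bk/M$. A selected hub sees $M$ surface points, and every other pose sees one. Therefore
$$\mathbb E[F(\theta_{1:B})]\le B+M\cdot\frac{Bk}M\le2Bk\le\frac{2B}M\,F(\Theta_k^\star)$$
for some object in this family. ∎
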